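# BACKPROPAGATION CONVERGES FOR THE REASON PERCEPTRONS DO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nets with no hidden neurons can be trained by gradient descent on a sum of penalties, one for each example. Sontag and Sussmann proved that, if some weight vector has zero cost, then every trajectory of the gradient equation converges to such a vector. Their proof goes through the LaSalle Invariance Principle. This note gives a shorter, elementary proof of the full theorem. The limit is named in advance, as a minimizer of an explicit function on the closure of the trajectory, and the counting argument familiar from perceptrons shows that its cost is zero. No invariance principle, limit set or subsequence is used. The same argument handles discrete descent with a small fixed learning rate. The proof is then compared with the original one and with the standard arguments for Fejér monotone trajectories.

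*Keywords:* backpropagation, perceptrons, gradient systems, Fejér monotonicity

## 1 Introduction

This note concerns gradient training of a single neuron with a nonlinear response. In (Brady, Raghavan, & Slawny, 1989) it was shown that least squares training can fail on linearly separable data. A *threshold* criterion, which charges nothing for outputs that overshoot their targets, was proposed in (Wittner & Denker, 1987), with a convergence result that did not cover sigmoids. The sigmoidal case was settled in (Sontag & Sussmann, 1991), by a theorem on a general class of nonconvex cost functions.

Our purpose is to simplify the proof of that theorem, keeping all its hypotheses and conclusions. The basic inequality is the one found by Sontag and Sussmann, and we prove it afresh. The saving is in the passage from that inequality to convergence, where a single minimization over a compact set takes the place of stability theory. The only facts about differential equations that we use are local existence, uniqueness, and continuation of bounded solutions.

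Section 2 explains the idea informally, starting from perceptrons. Section 3 gives the definitions, the theorem, and its application to classification. Section 4 contains some remarks and an account of what is owed to earlier work. The proof is in Section 5, which can be read directly after the statement of the theorem.

## 2 Perceptrons Versus Gradient Trajectories

One classical proof of the Perceptron Learning Theorem (see Duda & Hart, 1973, Chapter 5) treats squared distance as a budget. If $x^*$ is a suitably scaled separating vector, then each correction lowers $\|x-x^*\|^2$ by at least a fixed positive amount. The budget is finite, so the corrections must stop.

A gradient trajectory of a cost $E$ spends the same budget at the rate

$$2\langle \nabla E(x),\,x-x^*\rangle .$$

For the costs considered here, this rate is positive wherever $E$ is, but it has no positive lower bound. So we run the argument in the other direction. The trajectory goes on forever with a finite budget, and hence the *smallest* rate on its closure must be zero. A point where that smallest rate occurs has zero cost. The trajectory comes arbitrarily close to this point, and it can never move away from a point of zero cost. Therefore it converges there.

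## 3 Penalty Functions and the Theorem

The two definitions and the theorem below are those of (Sontag & Sussmann, 1991). Gradients are written as column vectors.

**Definition 3.1** Let $h:\mathbb R\to\mathbb R$ be differentiable, with $h'$ locally Lipschitz. Call $h$ a *penalty function* if it vanishes on some nonempty interval $I$, while $h>0$ and $h'\neq0$ at each point outside $I$. The interval may be unbounded or a single point. □

**Definition 3.2** A *cost function* on $\mathbb R^n$ is a finite sum

$$E(x)=\sum_{i=1}^m h_i(\langle v^i,x\rangle) \tag{1}$$

formed from penalty functions $h_i$ and arbitrary vectors $v^i\in\mathbb R^n$. □

**Theorem 1** *Suppose that the cost function $E$ vanishes at some point $x^*$. For every $x^0\in\mathbb R^n$, the unique solution of*

$$\dot x=-\nabla E(x),\qquad x(0)=x^0 \tag{2}$$

*exists for all $t\ge0$ and converges, as $t\to\infty$, to a point $\tilde x$ with $E(\tilde x)=0$. Moreover, $E$ vanishes at each of its local minima, so all of them are global.*

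### 3.1 The Case of Threshold LMS

Give each $v^i$ a label $\epsilon_i=\pm$, and say that $x$ *separates* if each $\langle v^i,x\rangle$ is nonzero and has the sign $\epsilon_i$. Let $\theta$ be an activation function with $\theta(0)=0$ and with a positive, locally Lipschitz derivative, such as $\tanh$. Choose targets $\alpha<0<\beta$ in its range. The threshold LMS cost is the sum (1) with

$$h_i(a)=\begin{cases}\max\{\theta(a)-\alpha,\,0\}^2 & \text{if } \epsilon_i=-,\\[2pt] \max\{\beta-\theta(a),\,0\}^2 & \text{if } \epsilon_i=+.\end{cases}$$

These are penalty functions whose intervals are half-lines. Sontag and Sussmann's analogue of the Perceptron Learning Theorem follows as in their paper.

**Corollary 3.3** If a separating vector exists and $E$ is the threshold LMS cost, then every solution of (2) separates for all large $t$.

*Proof.* A large positive multiple of a separating vector has zero cost, so Theorem 1 applies. The limit has zero cost and hence separates. The set of separating vectors is open. ∎

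## 4 Some Remarks

Nothing in this section is needed for the proof of Theorem 1.

In Section 5, the Lipschitz hypothesis serves only to make the solution of (2) unique. If the $h_i$ are merely continuously differentiable, the proof applies unchanged to every maximal solution.

With the Lipschitz hypothesis, the argument also treats the iteration

$$x_{k+1}=x_k-\rho\nabla E(x_k),\qquad x_0=x^0,$$

without any comparison to the differential equation. *Under the hypotheses of Theorem 1, for each $x^0$ and all sufficiently small $\rho>0$, the iterates converge to a zero of $E$.*

To see this, let $B$ be the closed ball with center $x^*$ and radius $\|x^0-x^*\|$. Choose $L$ so that each $h_i'$ is $L$-Lipschitz on $\{\langle v^i,x\rangle : x\in B\}$, and put $M=\sum_i\|v^i\|^2$. Take $x,z\in B$ with $E(z)=0$, and use the notation of (3) below. Since $h_i'(a_i)=0$, Lemma 5.1 gives $h_i'(b_i)^2\le L(b_i-a_i)h_i'(b_i)$. By Cauchy–Schwarz, $\|\nabla E(x)\|^2\le LM\,G_z(x)$. Thus, if $\rho LM\le1$,

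$$\|x-\rho\nabla E(x)-z\|^2\le\|x-z\|^2-\rho\,G_z(x).$$

With $z=x^*$, this keeps the iterates in $B$. If $\tilde x$ minimizes $G_{x^*}$ on their closure, it also gives $k\rho\,G_{x^*}(\tilde x)\le\|x^0-x^*\|^2$ for all $k$, so $E(\tilde x)=0$ by (4). With $z=\tilde x$, it shows that $\|x_k-\tilde x\|$ decreases to its infimum, which is zero.

### 4.1 Comparison With Other Proofs

The closest earlier work is (Sontag & Sussmann, 1991), which contains the only published proof of Theorem 1 in this generality that we know. Three things are taken from it: the sign inequality in Lemma 5.1 and (4), the use of squared distance, and the idea of replacing $x^*$ by the eventual limit.

That proof invokes the Invariance Principle (LaSalle, 1976) to show that the trajectory approaches the zeros of $E$ lying on some sphere about $x^*$. If the sphere has positive radius, it then selects an $\omega$-limit point and repeats the argument with this point as center. The usual proof of the Invariance Principle rests in turn on the invariance of limit sets, and so on continuous dependence on initial conditions. Here all of this is replaced by the last paragraph of Section 5, which involves no solution other than the given one.

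In later terminology, (4) says that $E$ is *variationally coherent*. Convergence of stochastic mirror descent for such functions, on compact convex domains, is proved in (Zhou et al., 2020). Lower bounds for the same inner product are used for single neurons in (Yehudai & Shamir, 2020), under assumptions on the input distribution. The theorems for convex and quasiconvex gradient systems (Bruck, 1975; Goudou & Munier, 2009) are related, but a cost function need not be quasiconvex. For example, $\tanh^2x_1+\tanh^2x_2$ is less than $1$ at $(2,0)$ and $(0,2)$, and greater than $1$ at their midpoint.

A trajectory whose distance to each point of a set is nonincreasing is called *Fejér monotone* with respect to that set. There is a standard scheme for proving that such trajectories converge; see (Motzkin & Schoenberg, 1954; Opial, 1967) for sequences, and (Peypouquet & Sorin, 2010; Freund & Pischke, 2026) for continuous time. Adapting it gives the shortest alternative to our proof that we know. One shows that a residual has lower limit zero, chooses times along which it tends to zero, extracts a convergent subsequence, identifies its limit as a solution, and concludes by monotonicity.

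We keep the last of these steps, which appears as Proposition 56 in the arXiv version of (Peypouquet & Sorin, 2010). The preceding ones are replaced by the choice of $\tilde x$ and the single inequality (6). The gain over this scheme is smaller than the gain over the original proof, and it is a gain in economy, with no new convergence principle involved. Bounding a rate of decrease by its minimum on a compact set is the device in the textbook proof of Lyapunov's asymptotic stability theorem (Khalil, 2002, Theorem 4.1). There the set is a shell around an isolated equilibrium. Using the closure of the trajectory instead makes the minimizer itself the limit. Finally, our proof of Lemma 5.1 borrows the extremum argument behind the theorems of Rolle and Darboux, which avoids any cases on the shape of $I$ or the position of $b$ relative to it.

## 5 Proof of Main Result

We use one standard fact: for a locally Lipschitz vector field on $\mathbb R^n$, each initial state has a unique maximal forward solution, and this solution is defined for all $t\ge0$ if it is bounded (Khalil, 2002, Chapter 3). It applies to (2), since $\nabla E(x)=\sum_i h_i'(\langle v^i,x\rangle)\,v^i$ is locally Lipschitz.

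**Lemma 5.1** Let $h$ be a penalty function and let $h(a)=0$. Then $(b-a)h'(b)$ is zero if $h(b)=0$, and positive if $h(b)>0$.

*Proof.* If $h(b)=0$, then $b$ minimizes $h$, so $h'(b)=0$. If $h(b)>0$, the maximum of $h$ on the segment joining $a$ to $b$ is positive. It is not attained at $a$, nor at an interior point, because $h'\ne0$ wherever $h>0$. So it is attained at $b$. Hence $(b-a)h'(b)\ge0$, and neither factor is zero. ∎

*Proof of Theorem 1.* For any zero $z$ of $E$, define the continuous function

$$G_z(x):=\langle\nabla E(x),\,x-z\rangle=\sum_{i=1}^m(b_i-a_i)\,h_i'(b_i), \tag{3}$$

where $a_i=\langle v^i,z\rangle$ and $b_i=\langle v^i,x\rangle$. Every $h_i(a_i)$ is zero, so the lemma gives

$$\boxed{\,G_z(x)\ge0,\ \text{ with equality if and only if } E(x)=0.\,} \tag{4}$$

At a local minimum of $E$ we have $\nabla E=0$, hence $G_{x^*}=0$, hence $E=0$. This proves the last assertion of the theorem.

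Along the maximal solution of (2), for every zero $z$ of $E$,

$$\frac{d}{dt}\|x(t)-z\|^2=-2\,G_z(x(t))\le0. \tag{5}$$

Taking $z=x^*$ shows that the solution is bounded, and so it is defined for all $t\ge0$.

Let $\tilde x$ minimize $G_{x^*}$ on the compact set $K=\overline{\{x(t):t\ge0\}}$. Integrating (5) with $z=x^*$ gives

$$2t\,G_{x^*}(\tilde x)\le\|x^0-x^*\|^2\qquad\text{for all }t\ge0, \tag{6}$$

so $E(\tilde x)=0$ by (4). Therefore $\|x(t)-\tilde x\|$ is nonincreasing, by (5), and its infimum is zero, because $\tilde x\in K$. That is, $x(t)\to\tilde x$. ∎
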